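# The Limits of Mask Design in Mixed Sample Data Augmentation: A Convergence Rate Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Yun and Chun showed that the mask of a mixed sample data augmentation (MSDA) method acts as a pixel-level regularizer whose coefficients can be chosen almost freely. They left open how good the best mask is, and what is gained by masks that depend on the mixed images or take values outside $[0,1]$. We answer these questions, up to constant factors, for least squares on stationary Gaussian images. With $d$ pixels, $m\ge2d$ samples, covariance eigenvalues of order $i^{-a}$ for some $a>1$, and a target of smoothness $\beta$, the best achievable risk is of order

$$\frac1m\min\Big\{d,\ \ m^{\frac1{a\beta+1}}+\mathbb 1_{\rm static}\,m^{\frac1{4a-1}}+\mathbb 1_{\rm bounded}\,d^{\,3-2a}\Big\}.$$

The main result is the lower bound behind the middle term. Every static mask saturates at smoothness $4-2/a$, even if it is unbounded, spatially non-uniform, tuned to the target, or mixes many images. CutMix, HMix and GMix saturate no later than smoothness $2$. We construct a static mask that attains the limit and an image-dependent mask that removes it. Unbounded values can improve the optimal rate only when $a<3/2$.

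## 1 Introduction

Mixup [2] and CutMix [3] train a model on blends of two examples, and many of their successors differ only in the mask that does the blending. Park, Yun and Chun [1] placed these methods in one framework. They showed that, to second order, a mask $M$ acts through the matrix $\mathbb E(1-M)(1-M)^\top$, and that a real-valued mask exists for every such matrix allowed by positive semidefiniteness. They also proved a generalization bound and proposed two masks, HMix and GMix. With so large a design space, one may ask: *how well can the best mask generalize?* Their paper also defers two extensions, masks computed from the pair of images (their Remark 2) and masks with unbounded values (after their Theorem 2). *Can either extension do something that no ordinary mask can?*

Earlier analyses treat given augmentations. For linear models, it is well known that random augmentation amounts to a quadratic penalty [4, 5], and that Mixup leaves least squares unchanged [6]. Lin et al. [7] derive risk bounds for general augmentation penalties and apply them to random masking and cutout. Oh and Yun exhibit data on which masking misplaces the decision boundary [8] and data on which CutMix helps [9]. The closest lower bounds concern *saturation*, the failure of a regularizer to benefit from smoothness beyond some level [10]. Li, Zhang and Lin [11] prove that kernel ridge regression cannot beat $m^{-2a/(2a+1)}$, and [12] extends this type of bound to other spectral algorithms. Those results concern one-parameter families of filters of the sample covariance. Masks give a family of about $d^2/2$ parameters whose penalties need not commute with the covariance, and some of them beat the ridge rate.

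In this paper we determine the optimal rate over this whole family and over both extensions (Theorem 1). The obstruction for static masks is that masking commutes with multiplication by a wave. A mask that barely penalizes one predictor must therefore also spare many modulated copies of it, and these copies fit label noise (Theorem 2). Bounded masks face a separate limit on their total strength (Theorem 3). We show that the masks studied in [1] can fall polynomially short of the static optimum (Theorem 4), and we give two masks that attain all the optimal rates (Theorem 5).

## 2 A Statistical Framework for Mask Design

The pixels form the torus $\mathbb Z_N^2$, with $N\ge2$ and $d=N^2$. We use the inner product $\langle u,v\rangle=d^{-1}\sum_tu_t\bar v_t$, for which the waves $e_\omega(t)=\exp(2\pi\mathrm i\,\omega\cdot t/N)$, $\omega\in\mathbb Z_N^2$, are orthonormal. We write $u[\omega]=\langle u,e_\omega\rangle$, and $|\omega|$ for the $\ell_\infty$ distance from $\omega$ to $0$ on the torus.

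The images $X=(x_1,\dots,x_m)$ are independent real centered Gaussian fields. Their covariance operator $\Sigma$ satisfies

$$\Sigma e_\omega=s(\omega)e_\omega,\qquad L^{-1}\le s(\omega)(1+|\omega|)^{2a}\le L,\qquad a>1. \tag{1}$$

Thus the $i$-th eigenvalue is of order $i^{-a}$, and the pixel variance is of order one at every resolution. The labels are $y_i=\langle\theta^*,x_i\rangle+\varepsilon_i$ with independent standard normal noise. For $\beta>0$, the usual smoothness class is

$$\Theta_\beta=\Big\{\theta:\ \sum_\omega s(\omega)^{1-\beta}\,|\theta[\omega]|^2\le1\Big\}.$$

We assume $m\ge2d$ throughout. Both benchmarks used in [1] have this shape.

The MSDA estimator $(\hat\theta,\hat\theta_0)$ minimizes the exact loss

$$\mathbb E_{i,j,\lambda,M}\Big(\big\langle\theta,\ M\odot x_i+(1-M)\odot x_j\big\rangle+\theta_0-\lambda y_i-(1-\lambda)y_j\Big)^2. \tag{2}$$

Here $i,j$ are independent uniform indices and $\odot$ is the pixelwise product. The ratio $\lambda\in[0,1]$ is drawn independently from a fixed law with $\mathbb P(0<\lambda<1)>0$, such as a Beta law.

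A *mask rule* specifies the law of $M$ given $(\lambda,i,j,X)$, with finite second moment. It does not see the labels. As in [1], we require $M$ to have conditional mean $\lambda\vec1$, and we put $\xi=M-\lambda\vec1$. A rule is

- **static** if the law of $M$ does not depend on the pair $(i,j)$, and **dynamic** otherwise;
- **bounded** if $0\le M\le1$.

**Remark 1.** Static rules include every mask covered by Theorems 1 and 2 of [1]. They need not be translation invariant, and they may depend on $X$ as a whole.

**Remark 2.** Our lower bound for static rules also holds, with the same constants, when any number of images is mixed. See Appendix A.

**Notations.** For $A\succeq0$, let $\|u\|_A^2=\langle Au,u\rangle$. We measure the error by $\mathcal E=\|\hat\theta-\theta^*\|_\Sigma^2$. Let $S=m^{-1}\sum_i(x_i-\bar x)\otimes(x_i-\bar x)$ be the sample covariance, and define the event

$$\mathcal G=\{\Sigma/25\preceq S\preceq4\Sigma\}.$$

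It has probability at least $1-2e^{-m/512}$ (Appendix A). Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a,\beta,L$, the law of $\lambda$, and the number $R$ introduced below. We assume that $m$ exceeds such a constant.

## 3 The Optimal Rate of MSDA

For a class $\mathcal C$ of mask rules, put

$$\mathcal R(\mathcal C)=\inf_{\text{rule}\in\mathcal C}\ \sup_{\theta^*\in\Theta_\beta}\mathbb E\,\mathcal E .$$

We consider the four classes obtained by requiring the rule to be static, bounded, both, or neither. The indicators below record which requirements are imposed.

**Theorem 1.** *For all $a>1$, $\beta>0$ and $m\ge2d$, each of the four classes satisfies*

$$\mathcal R(\mathcal C)\asymp\frac1m\min\Big\{d,\ \ m^{\frac1{a\beta+1}}+\mathbb 1_{\rm static}\,m^{\frac1{4a-1}}+\mathbb 1_{\rm bounded}\,d^{\,3-2a}\Big\}. \tag{3}$$

*Proof outline.* The first term of the sum is the classical limit for all estimators. The other two come from Theorems 2 and 3, and Theorem 5 gives matching masks. The pieces are assembled in Appendix E. ∎

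**From the MSDA loss to a bias and a variance.** For the squared loss, the regularization described in [1] holds without a remainder. Identities of this kind are standard [4, 5, 7].

**Lemma 1.** *Let $\chi=\mathbb E[\lambda^2+(1-\lambda)^2]\in[\frac12,1]$, and define the operator $P$ by*

$$\|\theta\|_P^2=\chi^{-1}\,\mathbb E_{i,j,\lambda,M}\,|\langle\theta,\xi\odot(x_i-x_j)\rangle|^2 .$$

*Put $\bar\theta=(S+P)^{-1}S\theta^*$ and $H=S^{1/2}(S+P)^{-1}S^{1/2}$. Given $X$,*

$$S^{1/2}(\hat\theta-\theta^*)=S^{1/2}(\bar\theta-\theta^*)+m^{-1/2}Hz,\qquad z\sim\mathcal N(0,I). \tag{4}$$

*For a static rule,*

$$\|\theta\|_P^2=\frac2\chi\,\mathbb E_\xi\|\xi\odot\theta\|_S^2. \tag{5}$$

We call $b=\|\bar\theta-\theta^*\|_S$ the bias. The variance term is $\operatorname{tr}(H^2)/m$. Mixup has $P=0$ and risk of order $d/m$.

**The limit of static masks.** Call a target *$R$-visible* if $\|\theta^*\|\le R$ and $|\theta^*[\omega_0]|\ge1/R$ for some $|\omega_0|\le R$. This only asks that the target be of bounded size and have some low-frequency content.

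**Theorem 2.** *Let $\theta^*$ be $R$-visible and let $k_1=\min\{d,m^{1/(4a-1)}\}$. For every $X\in\mathcal G$ and every static rule,*

$$\mathbb P\big(\mathcal E\le c\,k_1/m\ \big|\ X\big)\le e^{-ck_1}.$$

*Proof outline.* The normal equations give $\|\bar\theta\|_P^2\le Cb$. Multiply $\bar\theta$ by the $k$ waves of lowest frequency. By (5) and (1), this raises the penalty by a factor of at most $Ck^{a-1}$ on average, whatever the mask is. When $b$ is small, the products span about $k$ directions with squared $S$-norm at least $ck^{-a}$. So either $b\ge ck^{1-2a}$, or about $k$ directions are barely shrunk and contribute variance $ck/m$. Balancing $k^{2-4a}$ against $k/m$ gives $k_1$. The full proof is in Appendix B. ∎

*Can tuning avoid the bound?* The theorem is conditional on $X$ and holds for each target separately, so the mask may be designed with knowledge of both. By a union bound, it also survives choosing among $e^{ck_1/2}$ candidate masks by their true test error. The proof uses nothing about the images beyond the event $\mathcal G$.

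**The limit of bounded masks.**

**Theorem 3.** *For every target, every $X\in\mathcal G$ and every bounded rule, static or dynamic,*

$$\mathbb P\big(\mathcal E\le c\,d^{\,3-2a}/m\ \big|\ X\big)\le e^{-d/32}.$$

*Proof.* Since $|\xi|\le1$ at each pixel,

$$\operatorname{tr}P\le2\,\mathbb E_{i,j}\|x_i-x_j\|^2=4\operatorname{tr}S\le C.$$

The least eigenvalue of $S$ is at least $cd^{-a}$, so $\Pi=S^{-1/2}PS^{-1/2}$ has trace at most $Cd^a$. At least $d/2$ eigenvalues of $\Pi$ are therefore at most $2Cd^{a-1}$. The corresponding eigenvalues of $H=(I+\Pi)^{-1}$ are at least $cd^{1-a}$. Apply Lemma 2(b) of Appendix A. ∎

**Summary.** The two restrictions have separate costs. Being static can worsen the optimal rate only when $\beta>4-2/a$, that is, for smooth targets. Being bounded can worsen it only when $a<3/2$, that is, for rough images. In either case the loss is polynomial in $m$ for suitable values of the remaining parameters.

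## 4 Comparison of Mask Designs: The Role of Frequency

**Existing masks are low-pass.** Consider a static mask whose law is invariant under cyclic shifts, and let $\nu_M(\omega)=\mathbb E|\xi[\omega]|^2$. Call the mask *low-pass* if

$$\max_\omega\nu_M(\omega)\le3\sum_{|\omega|\le1}\nu_M(\omega).$$

Mixup, CutMix, HMix, GMix, independent pixel masks and all random alternations of these are low-pass, for all hyperparameters (Appendix C). Here boxes and Gaussians are wrapped around the torus, and the label weight is the mean of the mask.

**Theorem 4.** *For low-pass masks, Theorem 2 holds with $k_1$ replaced by $\min\{d,m^{1/(2a+1)}\}$.*

*Proof outline.* Such a mask penalizes $\omega_0$, up to a constant, at least as much as any other frequency. It therefore saturates as ridge regression does. See Appendix C. ∎

**Two optimal masks.** Fix an integer cutoff $1\le K<\lfloor N/2\rfloor$. Put $k=K^2$ and $Z=\sum_\omega s(\omega)^{2/3}$. Take $\rho=1$ if the mask must be bounded, and $\rho=\infty$ otherwise. Define

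$$\nu(\omega)=\mathbb 1\{|\omega|>K\}\,\min\Big\{k^{-2a/3}s(\omega)^{1/3},\ \ \rho\,s(\omega)^{2/3}/Z\Big\}, \tag{6}$$

and let $|\nu|=\sum_\omega\nu(\omega)$, so that $|\nu|\le\rho$. Draw $\omega$ with probability $\nu(\omega)/|\nu|$ and an independent uniform phase $\phi$. Set

$$g_t=\sqrt{|\nu|}\,\cos(2\pi\,\omega\cdot t/N+\phi).$$

The *high-pass mask* (**HPMix**) is the static rule

$$M=\lambda+\min(\lambda,1-\lambda)\,g.$$

The *contrast-normalized mask* (**CNMix**) is the dynamic rule

$$M_t=\lambda+\min(\lambda,1-\lambda)\,\frac{\mu_{ij}}{(x_i-x_j)_t}\,g_t,\qquad\mu_{ij}=\min_t|(x_i-x_j)_t|,$$

with $M=\lambda$ when $\mu_{ij}=0$. Both rules have mean $\lambda$, and both are bounded when $\rho=1$.

Random cosines are a classical way to realize a spectrum [13], and high-pass patterns are known in halftoning as blue noise [14]. CNMix turns mixing into additive noise, and so into a Tikhonov penalty [4]. That penalty leaves a leading block of frequencies free, as in hybrid regularization [15].

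**Theorem 5.** *Let $\theta^*\in\Theta_\beta$ and $\kappa=k+Z^3/\rho^2$.*

*(a) CNMix satisfies $\ \mathbb E\,\mathcal E\le C\big(\kappa/m+\sum_{|\omega|>K}s(\omega)|\theta^*[\omega]|^2\big)$.*

*(b) If $k^{4a-1}\ge d$, then HPMix satisfies $\ \mathbb E\,\mathcal E\le C\big(\kappa/m+k^{-a\beta}+k^{2-4a}\big)$.*

*Proof outline.* Both masks penalize frequency $\omega$ by at least $c\nu(\omega)$, which bounds the variance. CNMix leaves low frequencies untouched. Under HPMix, high frequencies of the mask combine with high frequencies of the image and produce a low-frequency penalty of size at most $Ck^{1-2a}$. The full proof, including the sampling fluctuations of this penalty, is in Appendix D. ∎

**Comparison in terms of rates.** Suppose the label is a noisy multiple of the mean brightness, $a>3/2$ and $d\ge m^{1/(4a-1)}$. Bounded CNMix with $K=1$ then has risk $O(1/m)$, while every static mask has risk at least $cm^{-1+1/(4a-1)}$. Table 1 gives two examples over a full smoothness class.

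**Table 1.** Order of the worst-case risk for $\beta=8$ and $d\asymp m$.

| Masks | $a=2$ | $a=5/4$ |
|---|---|---|
| Mixup | $1$ | $1$ |
| Any bounded low-pass mask | at least $m^{-4/5}$ | at least $m^{-1/2}$ |
| Best static bounded mask | $m^{-6/7}$ | $m^{-1/2}$ |
| Best static mask | $m^{-6/7}$ | $m^{-3/4}$ |
| Best bounded mask | $m^{-16/17}$ | $m^{-1/2}$ |
| Best mask | $m^{-16/17}$ | $m^{-10/11}$ |

## 5 Conclusion

We determined how far mask design can improve least squares on images with a power-law spectrum. Static masks can pass the ridge barrier, which the familiar low-pass masks cannot, but they all saturate at smoothness $4-2/a$. Dependence on the mixed pair removes this limit, and unbounded values remove a separate limit for rough images.

The results concern linear predictors, $m\ge2d$, and masks that have mean $\lambda$ and do not see the labels. They do not cover deep networks, the overparameterized regime, or saliency methods that violate the last two conditions. We report no experiments.

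# Appendix

Appendix A collects preliminaries. Appendices B, C, D and E prove Theorems 2, 4, 5 and 1. Real symmetric operators are extended to complex vectors, which preserves their eigenvalues and their ordering.

## A Preliminaries

**Proof of Lemma 1.** Let $r_i=\langle\theta,x_i\rangle+\theta_0-y_i$. The residual in (2) is

$$\lambda r_i+(1-\lambda)r_j+\langle\theta,\xi\odot(x_i-x_j)\rangle .$$

The last term has mean zero given $(\lambda,i,j)$ and the data. Hence (2) equals

$$\bar r^2+\frac\chi m\sum_i(r_i-\bar r)^2+\chi\|\theta\|_P^2 .$$

The optimal intercept makes $\bar r=0$. The normal equations for $\theta$ are then

$$(S+P)\hat\theta=S\theta^*+\frac1m\sum_i\varepsilon_i(x_i-\bar x).$$

Given $X$, the last term has law $\mathcal N(0,S/m)$, which gives (4). For a static rule, averaging over $i,j$ first gives (5). ∎

**Mixing more images.** Suppose $n$ images with independent uniform indices are mixed by static masks $M^{(l)}=\lambda_l\vec1+\xi^{(l)}$. Assume that the masks sum to $\vec1$ and that each $\xi^{(l)}$ has mean zero given the weights. The residual is

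$$\sum_l\lambda_lr_{i_l}+\sum_l\langle\xi^{(l)}\odot\theta,\ x_{i_l}-\bar x\rangle .$$

The same computation gives (4) with $\chi=\mathbb E\sum_l\lambda_l^2$ and $\|\theta\|_P^2=\chi^{-1}\sum_l\mathbb E\|\xi^{(l)}\odot\theta\|_S^2$. Appendix B uses only that $\|\theta\|_P^2$ is a nonnegative mixture of forms $\|\xi\odot\theta\|_S^2$. This justifies Remark 2.

**The event $\mathcal G$.** The operator $mS$ is distributed as a sum of $m-1$ independent copies of $x\otimes x$. By [16, Theorem II.13], the singular values of an $(m-1)\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt{m-1}$ with probability at least $1-2e^{-t^2/2}$. Taking $t=\sqrt m/16$ and using $d\le m/2$ gives the stated probability of $\mathcal G$.

**The spectrum.** The function $s$ is even. For integers $1\le K\le N/2$, the number of frequencies with $|\omega|\le K$ is of order $k=K^2$. From (1),

$$\sum_\omega s(\omega)\le C,\qquad\sum_{|\omega|>K}s(\omega)\le Ck^{1-a},\qquad\sum_{|\omega|>K}s(\omega)^{4/3}\le Ck^{1-4a/3}. \tag{7}$$

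**The bias controls the penalty.** We have $0\preceq H\preceq I$ and $S^{1/2}\bar\theta=HS^{1/2}\theta^*$. So both $b$ and $\|\bar\theta\|_S$ are at most $\|\theta^*\|_S$. Since $P\bar\theta=S(\theta^*-\bar\theta)$,

$$\|\bar\theta\|_P^2=\langle S(\theta^*-\bar\theta),\bar\theta\rangle\le b\,\|\theta^*\|_S. \tag{8}$$

**Lemma 2.** *Let $X\in\mathcal G$.*

*(a) $\mathbb P(\mathcal E\le b^2/16\mid X)\le e^{-mb^2/8}$.*

*(b) If $H$ has $n$ eigenvalues at least $h>0$, then $\mathbb P(\mathcal E\le nh^2/(8m)\mid X)\le e^{-n/16}$.*

*Proof.* On $\mathcal G$ we have $\|\hat\theta-\theta^*\|_S^2\le4\mathcal E$.

For (a), assume $b>0$ and project (4) on the direction of its mean. The result is normal with mean $b$ and variance at most $1/m$. It is at most $b/2$ with probability at most $e^{-mb^2/8}$.

For (b), project (4) on the $n$ eigenvectors. The coordinates are independent normal variables with variances at least $h^2/m$. Shifting a centered normal variable increases its absolute value stochastically. Thus the sum of their squares dominates $h^2/m$ times a chi-square variable with $n$ degrees of freedom. That variable is at most $n/2$ with probability at most $e^{-n/16}$. ∎

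## B Proof of Theorem 2

The following estimate is a discrete relative of the classical fact that Sobolev spaces above the embedding threshold are closed under multiplication.

**Lemma 3.** *Let $1\le K\le N/2$ be an integer, $k=K^2$ and $\Omega=\{|\omega|\le K\}$. For every vector $u$,*

$$\sum_{\omega\in\Omega}\|u\odot e_\omega\|_\Sigma^2\le Ck^a\|u\|_\Sigma^2 .$$

*On $\mathcal G$, the same inequality holds with $\Sigma$ replaced by the penalty $P$ of any static rule, with a constant independent of the rule.*

*Proof.* The left side equals $\sum_\eta|u[\eta]|^2\sum_{\omega\in\Omega}s(\eta+\omega)$.

If $|\eta|\le2K$, the inner sum is at most $\sum_\omega s(\omega)\le C$, while $s(\eta)\ge ck^{-a}$. If $|\eta|>2K$, then $|\eta+\omega|\ge|\eta|/2$, so the inner sum is at most $Ck\,s(\eta)$. As $a>1$, it is at most $Ck^as(\eta)$ in both cases.

On $\mathcal G$, the inequality passes from $\Sigma$ to $S$ at the cost of a factor $100$. Apply it to $\xi\odot u$, average over $\xi$, and use (5). ∎

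**Lemma 4.** *Let $X\in\mathcal G$, let $\theta^*$ be $R$-visible, and let $K,k$ be as in Lemma 3. For every static rule, either $b\ge ck^{1-2a}$, or $H$ has at least $ck$ eigenvalues that are at least $1/2$.*

*Proof.* Let $U=\operatorname{span}\{e_\omega:\omega\in\Omega\}$.

*Step 1: many modulations of the target have large norm.* Consider the matrix

$$T=\big(\theta^*[\omega'+\omega_0-\omega]\big)_{\omega',\omega\in\Omega}.$$

It maps the coefficients of $v\in U$ to the coefficients of $\theta^*\odot v$ on $\Omega+\omega_0$. Its diagonal entries equal $\theta^*[\omega_0]$, and each row has norm at most $R$. Hence

$$|\operatorname{tr}T|\ge|\Omega|/R,\qquad\|T\|_F^2\le R^2|\Omega|.$$

Let $n$ be the number of singular values of $T$ above $1/(2R)$. The sum of all singular values is at least $|\operatorname{tr}T|$. By Cauchy–Schwarz,

$$\frac{|\Omega|}R\le\frac{|\Omega|}{2R}+\sqrt n\,R\sqrt{|\Omega|},$$

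so $n\ge|\Omega|/(4R^4)\ge ck$. On $\Omega+\omega_0$ we have $s\ge ck^{-a}$. Therefore there are a constant $c_1>0$ and a subspace $U_1\subset U$ of dimension $n$ such that

$$\|\theta^*\odot v\|_\Sigma^2\ge c_1k^{-a}\|v\|^2\qquad(v\in U_1). \tag{9}$$

*Step 2: many modulations of $\bar\theta$ have small penalty.* On $U$, define the nonnegative quadratic form

$$Q(v)=\|(\bar\theta-\theta^*)\odot v\|_\Sigma^2+\|\bar\theta\odot v\|_P^2 .$$

By Lemma 3, (8), and $b\le\|\theta^*\|_S\le C$,

$$\operatorname{tr}Q=\sum_{\omega\in\Omega}Q(e_\omega)\le Ck^a(b^2+b)\le C'k^ab .$$

The restriction of $Q$ to $U_1$ has no larger trace, so at least half of its eigenvalues are at most $2C'k^ab/n$. Hence there is a subspace $U_2\subset U_1$ of dimension at least $n/2$ on which

$$Q(v)\le C''k^{a-1}b\,\|v\|^2 .$$

*Step 3: comparison.* Suppose $b\le c_1k^{1-2a}/(100C'')$. Then $Q(v)\le c_1k^{-a}\|v\|^2/100$ on $U_2$. By (9) and the triangle inequality, $\|\bar\theta\odot v\|_\Sigma^2\ge c_1k^{-a}\|v\|^2/4$ there. It follows that

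$$\|\bar\theta\odot v\|_S^2\ \ge\ \frac{c_1}{100}k^{-a}\|v\|^2\ \ge\ \|\bar\theta\odot v\|_P^2\qquad(v\in U_2).$$

So $v\mapsto\bar\theta\odot v$ is injective on $U_2$, and the quotient $\|w\|_S^2/\|w\|_{S+P}^2$ is at least $1/2$ on its image. The eigenvalues of $H$ are the min–max values of this quotient. Thus at least $n/2$ of them are at least $1/2$. ∎

To prove Theorem 2, take $K=\lfloor\min\{N/2,\ m^{1/(8a-2)}\}\rfloor$. Then $k\asymp k_1$ and $k^{2-4a}\ge k/m$. In the first case of Lemma 4 we have $b^2\ge ck/m$, and Lemma 2(a) applies. In the second case Lemma 2(b) applies with $h=1/2$. ∎

## C Proof of Theorem 4

By shift invariance, distinct Fourier coefficients of $\xi$ are uncorrelated. Hence

$$\mathbb E\|\xi\odot\theta\|_\Sigma^2=\sum_\eta|\theta[\eta]|^2\sum_\omega\nu_M(\omega)s(\eta+\omega).$$

Let $\tau=\sum_{|\omega|\le1}\nu_M(\omega)$. The inner sum is at most $C\tau$ for every $\eta$, and it is at least $c\tau$ for $\eta=\omega_0$. On $\mathcal G$, (5) therefore gives

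$$c\tau\,|\theta[\omega_0]|^2\le\|\theta\|_P^2\le C\tau\|\theta\|^2. \tag{10}$$

Take $K=\lfloor\min\{N/2,\ m^{1/(4a+2)}\}\rfloor$ and $k=K^2$, so that $k^{-2a}\ge k/m$. Let $c_0$ be a small constant. If $b\ge c_0k^{-a}$, apply Lemma 2(a).

Otherwise $|\bar\theta[\omega_0]|\ge1/R-Cb\ge1/(2R)$. Then (8) and (10) give $\tau\le Cc_0k^{-a}$. For $c_0$ small enough, $\|w\|_P\le\|w\|_S$ on the span of $\{e_\omega:|\omega|\le K\}$. So $H$ has at least $ck$ eigenvalues that are at least $1/2$, and Lemma 2(b) applies. ∎

**The listed masks are low-pass.** The condition is preserved by mixtures, so we may fix all size and opacity parameters.

- CutMix and HMix are affine functions of the indicator of a uniformly placed $\ell\times\ell$ box. For $\omega\ne0$, $\nu_M(\omega)$ is proportional to $F(\omega_1)F(\omega_2)$, where $F(j)=\sin^2(\pi j\ell/N)/\sin^2(\pi j/N)\le F(0)=\ell^2$. For $1\le j\le N/2$ we have $|\sin jx|\le j|\sin x|$ and $\sin(\pi j/N)\ge(2j/\pi)\sin(\pi/N)$. Thus $F(j)\le(\pi^2/4)F(1)$, and $\nu_M(\omega)\le3\nu_M((1,0))$.
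- For GMix, $\nu_M$ has the same product form. Now $F$ is a squared wrapped Gaussian, which decreases on $[0,N/2]$.
- For independent pixels $\nu_M$ is constant, and for Mixup it vanishes.

## D Proof of Theorem 5

Let $V$ be the operator with $Ve_\omega=\nu(\omega)e_\omega$. From (6) and (7),

$$\max_\omega\nu(\omega)\le Ck^{-a},\qquad\sum_\omega\nu s\le Ck^{1-2a},\qquad\sum_\omega\nu^2s\le Ck^{1-3a}, \tag{11}$$

and

$$\sum_\omega\Big(\frac s{s+\nu}\Big)^2\le Ck+k^{4a/3}\sum_{|\omega|>K}s^{4/3}+\frac{Z^3}{\rho^2}\le C\kappa. \tag{12}$$

Put $\gamma=\mathbb E\min(\lambda,1-\lambda)^2/\chi$, a positive constant.

### D.1 Variance and exceptional events

Suppose that $X\in\mathcal G$ and $P\succeq cV$. Then

$$\frac{\|w\|_S^2}{\|w\|_{S+P}^2}\le C\frac{\|w\|_\Sigma^2}{\|w\|_{\Sigma+V}^2}\qquad(w\ne0).$$

By the min–max principle, the ordered eigenvalues of $H$ are at most $C$ times the ordered values of $s/(s+\nu)$. By (12), $\operatorname{tr}H^2\le C\kappa$, and so

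$$\mathbb E[\mathcal E\mid X]\le C(b^2+\kappa/m). \tag{13}$$

Any event for $X$ of probability $O(e^{-cm})$ contributes only $O(1/m)$ to the risk. To see this, let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. For every rule, (4) gives

$$\mathbb E[\mathcal E\mid X]\le\operatorname{tr}(W^{-1})\,(\|\theta^*\|_S^2+1).$$

In a real orthonormal basis, each diagonal entry of $W^{-1}$ is $m$ divided by a chi-square variable with $m-d\ge m/2$ degrees of freedom. The first factor therefore has $L^2$ norm at most $Cd$. The second factor has $L^4$ norm at most $C$. By Hölder's inequality, the contribution is $O(de^{-cm/4})$.

### D.2 CNMix

Here $\xi\odot(x_i-x_j)=\min(\lambda,1-\lambda)\,\mu_{ij}\,g$. Averaging over the phase and frequency gives $\mathbb E|\langle\theta,g\rangle|^2=\frac12\|\theta\|_V^2$. Hence

$$P=\frac\gamma2\Big(\frac1{m^2}\sum_{i,j}\mu_{ij}^2\Big)V. \tag{14}$$

We claim that $\mathbb P(\mu_{12}\ge1)\ge c$, uniformly in $N$. Let $\delta=x_1-x_2$ and $\epsilon=\min(1,a-1)$. Then

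$$\mathbb E(\delta_t-\delta_{t'})^2=2\sum_\omega s(\omega)|e_\omega(t)-e_\omega(t')|^2\le C\Big(\frac{|t-t'|}N\Big)^{\epsilon}\sum_\omega s(\omega)|\omega|^\epsilon\le C\Big(\frac{|t-t'|}N\Big)^\epsilon .$$

So the pixels have bounded diameter in the canonical metric of $\delta$, and covering numbers at most $Cr^{-4/\epsilon}$ at radius $r\le1$. Dudley's entropy bound gives $\mathbb E\max_{t,t'}|\delta_t-\delta_{t'}|\le C_1$.

Since $\delta[0]$ is the pixel average of $\delta$, Markov's inequality gives $\max_t|\delta_t-\delta[0]|\le2C_1$ with probability at least $1/2$. The variable $\delta[0]\sim\mathcal N(0,2s(0))$ is independent of $\delta-\delta[0]\vec1$, and it exceeds $2C_1+1$ with constant probability. This proves the claim.

Replacing one image changes the fraction of pairs with $\mu_{ij}\ge1$ by at most $2/m$. By McDiarmid's inequality and (14), $P\succeq cV$ outside an event of probability $e^{-cm}$.

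Finally, $\bar\theta$ minimizes $\|\theta-\theta^*\|_S^2+\|\theta\|_P^2$. The projection of $\theta^*$ on the frequencies $|\omega|\le K$ has zero penalty. Comparing with it gives, on $\mathcal G$,

$$b^2\le4\sum_{|\omega|>K}s(\omega)|\theta^*[\omega]|^2 .$$

With (13), this proves part (a).

### D.3 HPMix

Averaging (5) over the phase and frequency gives

$$\|\theta\|_P^2=\gamma\sum_\omega\nu(\omega)\,\|e_\omega\odot\theta\|_S^2. \tag{15}$$

With $\Sigma$ in place of $S$, this form is diagonal in the Fourier basis, with entries

$$p(\eta)=\gamma\sum_\omega\nu(\omega)s(\eta+\omega)\ge\gamma\,s(0)\,\nu(\eta).$$

So $P\succeq cV$ on $\mathcal G$, and (13) applies. It remains to bound $\mathbb E[b^2\mathbb 1_{\mathcal G}]$.

*Step 1: reduction to low frequencies.* Write $\theta^*=u+u'$, where $u$ contains the frequencies $|\zeta|\le K/2$. The vector $\theta^*-\bar\theta=(S+P)^{-1}P\theta^*$ is linear in $\theta^*$. On $\mathcal G$, the part due to $u'$ has squared $S$-norm at most $\|u'\|_S^2\le Ck^{-a\beta}$. For the part due to $u$, we use $S+P\succeq c(\Sigma+V)$ to obtain

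$$\|(S+P)^{-1}Pu\|_S^2\le\langle(S+P)^{-1}Pu,Pu\rangle\le C\sum_\eta\frac{|(Pu)[\eta]|^2}{s(\eta)+\nu(\eta)}. \tag{16}$$

We bound the expectation of the last sum over all $X$.

*Step 2: moments of the entries.* Let $P_{\eta\zeta}=\langle Pe_\zeta,e_\eta\rangle$. By (15), it is distributed as $\gamma/m$ times a sum of $m-1$ independent copies of

$$\sum_\omega\nu(\omega)Y_\omega,\qquad Y_\omega=x[\eta+\omega]\,\overline{x[\zeta+\omega]} .$$

Its mean is $(1-1/m)\,p(\zeta)\,\mathbb 1\{\eta=\zeta\}$. By Wick's formula,

$$\operatorname{Cov}(Y_\omega,Y_{\omega'})=s(\eta+\omega)s(\zeta+\omega)\big(\mathbb 1\{\omega'=\omega\}+\mathbb 1\{\omega'=-\eta-\zeta-\omega\}\big).$$

The involution $\omega\mapsto-\eta-\zeta-\omega$ preserves the product $s(\eta+\omega)s(\zeta+\omega)$. Using $2\nu(\omega)\nu(\omega')\le\nu(\omega)^2+\nu(\omega')^2$, we get

$$\mathbb E|P_{\eta\zeta}|^2\le p(\zeta)^2\,\mathbb 1\{\eta=\zeta\}+\frac{2\gamma^2}m\sum_\omega\nu(\omega)^2s(\zeta+\omega)s(\eta+\omega). \tag{17}$$

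Shifting every image by $t$ preserves the law of $X$ and multiplies $P_{\eta\zeta}$ by $e_{\eta-\zeta}(t)$. Hence $\mathbb E[P_{\eta\zeta}\overline{P_{\eta\zeta'}}]=0$ for $\zeta\ne\zeta'$, and

$$\mathbb E|(Pu)[\eta]|^2=\sum_\zeta|u[\zeta]|^2\,\mathbb E|P_{\eta\zeta}|^2 .$$

Below we use that $s(\zeta+\omega)\le Cs(\omega)$ whenever $|\zeta|\le K/2$ and $|\omega|>K$.

*Step 3: the mean term.* By (11), $p(\zeta)\le Ck^{1-2a}$ for $|\zeta|\le K/2$. The first term of (17) therefore contributes to (16) at most

$$Ck^{2-4a}\sum_{|\zeta|\le K/2}\frac{|u[\zeta]|^2}{s(\zeta)}\le Ck^{2-4a}\max\{1,k^{a(2-\beta)}\}\le C\big(k^{2-4a}+k^{-a\beta}\big).$$

Here we used $\theta^*\in\Theta_\beta$ and then $a>1$.

*Step 4: the fluctuation term.* Fix $|\omega|>K$ and consider

$$J(\omega)=\sum_\eta\frac{s(\eta+\omega)}{s(\eta)+\nu(\eta)} .$$

If $|\eta|\le K$, then $s(\eta)\ge ck^{-a}\ge c'\nu(\omega)$. If $K<|\eta|\le2|\omega|$, then $\nu(\eta)\ge c\nu(\omega)$. These two ranges contribute at most $C/\nu(\omega)$.

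If $|\eta|>2|\omega|$, then $s(\eta+\omega)\le Cs(\eta)$. By Cauchy–Schwarz and (12), this range contributes at most $C\sqrt{d\kappa}$. Since $d\le k^{4a-1}$ and $\kappa\ge k$, we conclude that

$$J(\omega)\le C/\nu(\omega)+Ck^{2a-1}\kappa .$$

By (11),

$$\sum_{|\omega|>K}\nu(\omega)^2s(\omega)J(\omega)\le Ck^{1-2a}+Ck^{1-3a}k^{2a-1}\kappa\le Ck^{-a}\kappa .$$

Also $\|u\|^2\le Ck^a\|u\|_\Sigma^2\le Ck^a$. The second term of (17) therefore contributes to (16) at most $C\kappa/m$.

Altogether, $\mathbb E[b^2\mathbb 1_{\mathcal G}]\le C(k^{-a\beta}+k^{2-4a}+\kappa/m)$. With Section D.1, this proves part (b). ∎

## E Proof of Theorem 1

**Lower bound.** We first recall the classical bound for all estimators. Let $n=\lfloor\min\{d,m^{1/(a\beta+1)}\}\rfloor$. Let $v_1,\dots,v_n$ be real orthonormal eigenvectors of $\Sigma$ for its $n$ largest eigenvalues $s_1,\dots,s_n$, which are all at least $cn^{-a}$. For $\sigma\in\{\pm1\}^n$, put

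$$\theta_\sigma=c_0m^{-1/2}\sum_{l\le n}\sigma_ls_l^{-1/2}v_l .$$

For a small constant $c_0\le1/2$, these targets lie in $\Theta_\beta$, because $m^{-1}\sum_ls_l^{-\beta}\le Cn^{1+a\beta}/m\le C$. When two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is $2c_0^2\le1/2$.

By Assouad's lemma [17, Theorem 2.12], every estimator of $\sigma$ then has worst-case expected Hamming error at least $n/4$. Estimate $\sigma_l$ by the sign of $\langle\hat\theta,v_l\rangle$. Each wrong sign adds at least $c_0^2/m$ to $\mathcal E$, so $\mathcal R(\mathcal C)\ge cn/m$.

For the static classes, apply Theorem 2 to the target $s(0)^{(\beta-1)/2}\vec1\in\Theta_\beta$. Since $k_1\ge1$ and $\mathbb P(\mathcal G)\ge1/2$, it gives $\mathcal R(\mathcal C)\ge ck_1/m$. For the bounded classes, Theorem 3 gives $\mathcal R(\mathcal C)\ge cd^{3-2a}/m$. The largest applicable bound is at least a constant times the right side of (3).

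**Upper bound.** Let $k_*$ be the sum inside the minimum in (3), and let $K=\lceil\sqrt{k_*}\rceil$, so that $k_*\le k\le4k_*$.

If $K\ge\lfloor N/2\rfloor$, then $d\le Ck_*$. We use Mixup, which belongs to all four classes. It has $b=0$ and $H=I$, and so risk $O(d/m)$.

Otherwise $k_*\le d$. We use HPMix for the static classes and CNMix for the others, with $\rho=1$ for the bounded classes and $\rho=\infty$ for the others. By (1), $Z^3\le Cd^{3-2a}$ if $a<3/2$, and $Z^3\le C\log^3d\le Cm^{1/(a\beta+1)}$ if $a\ge3/2$. So $\kappa\le Ck_*$ in every case.

Since $k^{a\beta+1}\ge m$, we have $k^{-a\beta}\le k/m$, and the sum in Theorem 5(a) is at most $Ck^{-a\beta}$. For the static classes we also have $k^{4a-1}\ge m\ge d$. Thus Theorem 5(b) applies, and $k^{2-4a}\le k/m$. In each case the risk is $O(k_*/m)$. ∎
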